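\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\title{A Short Proof of the Bias Formula for Proximal Inference in a Linear Structural Equation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Proximal inference uses negative control exposures and outcomes to adjust for a confounder that was never measured. When the confounder has more components than the negative controls, some bias generally remains. Cobzaru, Welsch, Finkelstein, Ng and Shahn derived this bias in arbitrary dimension under a linear structural equation model. In this paper, we give a short proof of their formula. We regress the unmeasured confounder on treatment and the measured covariates. The moment equations then separate, and the bias can be read off. The proof requires neither normality nor a logistic treatment model. Applied within treatment arms, the same argument covers a two-dimensional confounder that modifies the treatment effect. It recovers one of the two formulas in their preprint for that case and corrects the other.
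\end{abstract}

\section{Introduction}

An observational estimate of a treatment effect is credible only to the extent that confounding has been accounted for, and important confounders are often missing from the data. Proximal inference \cite{MGT,MST,TYC} addresses this problem with two sets of proxies, the negative control exposures and the negative control outcomes. It requires the proxies to be rich enough relative to the unmeasured confounder, which the data cannot confirm.

Cobzaru et al.\ \cite{C22,C24} quantified the cost of this requirement failing in a linear structural equation model (LSEM). Their main result, and the basis of their proposed sensitivity analysis, is a bias formula in arbitrary dimension \cite[Theorem 6]{C22}. Its proof \cite[Appendix C.6]{C22} expands each block of moment equations in the structural parameters and then gives the solution of the coupled system for all four groups of coefficients.

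In this paper, we prove the formula without forming that system. The point is that its two complicated ingredients come from a single regression, that of the unmeasured confounder on treatment and covariates. One ingredient is the coefficient of treatment, and the other is the residual covariance multiplied by the loadings of the negative control exposure. Once the confounder is replaced by its fitted value plus its residual, one group of moment equations gives the bias in terms of the proxy coefficient, and the other gives that coefficient.

The tool is classical. It is the partialling out of Yule \cite{Yule}, Frisch and Waugh \cite{FW} and Lovell \cite{Lovell}, used as in the omitted variable bias formula (see \cite{CH}). The linear proximal estimator is known to be a two-stage least squares estimator \cite{MST,TYC}, and Liu, Altman and Syrgkanis \cite{LAS} partial covariates out of its moment equations to study identification and estimation. Closest in method, Huang and McCartan \cite{HM} use partialled-out variables to express the bias caused by invalid proxies when the confounder is a scalar. Our contribution is the short derivation for a confounder of any dimension. The proofs below rely on none of these works.

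The paper proceeds as follows. Section 2 recalls the estimator, and Section 3 specifies the model. Section 4 treats a two-dimensional confounder. Section 5 states the main theorem, whose entire proof is Appendix \ref{app:main} and does not use Section 4. Section 6 works through two examples, and Section 7 concludes. All theorem numbers and corrections refer to the August 2022 preprint \cite{C22}; we have not compared its text with that of the journal version \cite{C24}.

\section{Proximal Estimation of the Average Causal Effect}

\subsection{Definitions and Assumptions}

Write $A\in\{0,1\}$ for treatment, $Y$ for the outcome and $Y(a)$ for the potential outcomes. The target is the average causal effect $\psi=\E[Y(1)-Y(0)]$. The confounders are $X$, which is measured, and $U$, which is not. We assume the following throughout.

\begin{assumption}[Consistency]
$Y=Y(A)$.
\end{assumption}

\begin{assumption}[Positivity]
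$0<\PP(A=1\mid U,X)<1$ almost surely.
\end{assumption}

The analyst also observes a negative control exposure $Z$, which does not affect $Y$, and a negative control outcome $W$, which is affected by neither $A$ nor $Z$. Proximal identification \cite{MGT} requires, among other conditions, that $Z$ reflect all the variation in $U$. Specifically, \emph{completeness} holds if, for every $(a,x)$ and every square-integrable $g$,
\begin{equation}\label{eq:complete}
\E[g(U)\mid Z,A=a,X=x]=0 \text{ a.s.}\quad\Longrightarrow\quad g(U)=0\text{ a.s.}
\end{equation}
We do not assume completeness.

\subsection{Estimation by Moment Restrictions}

The analyst chooses a bridge function $h(W,A,X;b)$, linear in $b$, and a vector $Q$ of functions of $(A,X,Z)$ with the same dimension as $b$. The estimator $\hat b$ solves the sample version of
\begin{equation}\label{eq:moments}
\E\big[Q\,\{Y-h(W,A,X;b)\}\big]=0,
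\end{equation}
and $\hat\psi$ is the sample mean of $h(W,1,X;\hat b)-h(W,0,X;\hat b)$.

System \eqref{eq:moments} is square and linear, so its matrix is invertible whenever it has a unique solution $b$. In that case, for i.i.d.\ data, the law of large numbers gives $\hat b\to b$ and $\hat\psi\to\psi+\delta$ almost surely, where
\begin{equation*}
\delta=\E[h(W,1,X;b)-h(W,0,X;b)]-\psi .
\end{equation*}
As in \cite{C22}, \emph{bias} means this asymptotic bias $\delta$.

\section{Bias Settings}

Let $U\in\R^p$ and $X\in\R^q$ have mean zero, with
\[
\E[UU^T]=I_p,\qquad \E[UX^T]=\rho,\qquad \E[XX^T]=\Sigma_x\ \text{invertible}.
\]
Let $Z,W\in\R^m$, and consider the LSEM
\begin{equation}\label{eq:lsem}
\begin{split}
Z&=\theta_0+\theta_aA+\theta_u^TU+\theta_x^TX+\epsilon_1,\\
W&=\mu_0+\mu_u^TU+\mu_x^TX+\epsilon_2,\\
Y(a)&=\gamma_0+\gamma_aa+(\gamma_u+a\gamma_{au})^TU+\gamma_x^TX+\epsilon_3,
\end{split}
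\end{equation}
where $\theta_u,\mu_u\in\R^{p\times m}$. The errors are square-integrable and satisfy
\begin{equation}\label{eq:errors}
\E[\epsilon_j\mid U,X,A]=0\ \ (j=1,2,3),\qquad
\E[\epsilon_1\epsilon_2^T\mid A]=0,\qquad \E[\epsilon_1\epsilon_3\mid A]=0.
\end{equation}
Since $U$ is centered, $\psi=\gamma_a$.

The models of \cite{C22} form a special case, which we call \emph{Gaussian-logistic}. There $(U,X)$ is normal, $\operatorname{logit}\PP(A=1\mid U,X)=\alpha_0+\alpha_u^TU+\alpha_x^TX$, and the errors are normal and independent of one another and of $(U,X,A)$.

Bias arises because $m$ negative controls cannot track $p>m$ confounders. The simplest instance is \cite[Theorem 2]{C22}.

\begin{theorem}\label{thm:complete}
In the Gaussian-logistic model with $p=2$, $m=1$, $\theta_u\ne0$ and $(U,X)$ nondegenerate, implication \eqref{eq:complete} fails at every $(a,x)$.
\end{theorem}

A short proof is given in Appendix \ref{app:complete}. The bias formulas do not depend on it.

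\section{Bias Formulas for Two-Dimensional $U$}\label{sec:two}

In this section $p=2$, $m=1$ and $\gamma_{au}=(\gamma_{au1},0)^T$. As in the corresponding computations of \cite{C22}, there is no $X$, and the analyst uses
\[
h=b_0+b_aA+b_wW+b_{aw}AW,\qquad Q=(1,A,Z,AZ)^T.
\]
Let $\bar u_a=\E[U\mid A=a]$ and $C_a=\Var(U\mid A=a)$.

\begin{theorem}\label{thm:arms}
If $\theta_u^TC_a\mu_u\neq0$ for $a=0,1$, then \eqref{eq:moments} has a unique solution, and
\begin{equation}\label{eq:arms}
\delta=\bar u_1^T\eta_1-\bar u_0^T\eta_0,\qquad
\eta_a=\left(I_2-\frac{\mu_u\theta_u^TC_a}{\theta_u^TC_a\mu_u}\right)(\gamma_u+a\gamma_{au}).
\end{equation}
\end{theorem}

The proofs of this theorem and its two corollaries are in Appendix \ref{app:two}. To state the corollaries, put
\begin{gather*}
\pi=\E[A],\qquad s=\E[AU_1],\qquad t=\E[AU_1^2],\\
\Delta_0=(1-\pi)(1-t)-s^2,\qquad \Delta_1=\pi t-s^2,\\
S_1=(1-\pi)^2/\Delta_0,\qquad S_2=\pi^2/\Delta_1 .
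\end{gather*}
Here $\Delta_0/(1-\pi)^2$ and $\Delta_1/\pi^2$ are the variances of $U_1$ given $A=0$ and $A=1$. They are positive, since by positivity $U_1$ cannot be constant within an arm.

\subsection{Completeness Violation: $U_2$ Affects Only the Proxies}

\begin{corollary}\label{cor:ZW}
Suppose that $U_2$ is independent of $(A,U_1)$, that $\gamma_{u2}=0$, and that $\theta_u$ and $\mu_u$ have no zero entries. Let $r=\theta_{u1}\mu_{u1}/(\theta_{u2}\mu_{u2})$. If $r\notin\{-S_1,-S_2\}$, then
\begin{equation}\label{eq:ZW}
\delta=\frac{s}{\pi}\,\frac{S_2}{r+S_2}\,(\gamma_{u1}+\gamma_{au1})
+\frac{s}{1-\pi}\,\frac{S_1}{r+S_1}\,\gamma_{u1}.
\end{equation}
\end{corollary}

This is \cite[Theorem 3]{C22}, written in terms of $r$. When $\gamma_{au1}=0$, the unadjusted difference in means has bias $\delta_{unadj}=s\gamma_{u1}/\{\pi(1-\pi)\}$, so
\begin{equation}\label{eq:ratio}
\delta=\left\{\pi\,\frac{S_1}{r+S_1}+(1-\pi)\,\frac{S_2}{r+S_2}\right\}\delta_{unadj}.
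\end{equation}
For $r>0$ the factor in braces lies in $(0,1)$. Proximal adjustment then reduces any nonzero unadjusted bias, which is \cite[Theorem 4(i)]{C22}.

\subsection{Partial $U$-relevance: $U_2$ Is Missed by the Proxies}

\begin{corollary}\label{cor:AY}
If $\theta_{u2}=\mu_{u2}=0$ and $\theta_{u1}\mu_{u1}\ne0$, then
\begin{equation}\label{eq:AY}
\delta=\frac{\{t(1-t)-s^2\}\,\E[AU_2]+(\pi+t-1)\,s\,\E[AU_1U_2]}{\Delta_0\Delta_1}\;\gamma_{u2}.
\end{equation}
\end{corollary}

\begin{remark}
The formula in \cite[Theorem 5]{C22} has the opposite sign on the first term of \eqref{eq:AY} and lacks the second. Section \ref{sec:examples} gives a case in which the two formulas disagree.
\end{remark}

\section{The Bias Formula in Arbitrary Dimension}

We now allow any $m,p,q$ and take $\gamma_{au}=0$. The analyst uses
\begin{equation}\label{eq:additive}
h=b_0+b_aA+b_x^TX+b_w^TW,\qquad Q=(1,A,X^T,Z^T)^T,
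\end{equation}
so that $\delta=b_a-\gamma_a$.

\begin{theorem}[Main theorem]\label{thm:main}
Under \eqref{eq:lsem} and \eqref{eq:errors} with $\gamma_{au}=0$, define
\begin{align*}
c&=\E[AU]-\rho\Sigma_x^{-1}\E[AX],\\
v&=\E[A](1-\E[A])-\E[AX]^T\Sigma_x^{-1}\E[AX],\\
B&=\left(I_p-\rho\Sigma_x^{-1}\rho^T-cc^T/v\right)\theta_u .
\end{align*}
Then $v>0$. If $B^T\mu_u$ is invertible, the moment equations \eqref{eq:moments} for the bridge function \eqref{eq:additive} have a unique solution, and the bias is
\begin{equation}\label{eq:main}
\delta=\frac{c^T}{v}\left(I_p-\mu_u(B^T\mu_u)^{-1}B^T\right)\gamma_u .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. Theorem 6 of \cite{C22} is the Gaussian-logistic case with $m<p$.

\begin{remark}
Formula \eqref{eq:main} shows that $\delta=0$ if $\gamma_u$ lies in the column space of $\mu_u$, or if $c$ lies in the column space of $B$. Both conditions hold when $m=p$.
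\end{remark}

\section{Examples}\label{sec:examples}

Take the Gaussian-logistic model in the setting of Section \ref{sec:two}, with $\alpha_0=0$. Then $(A,U)$ and $(1-A,-U)$ have the same law. Hence
\[
\pi=t=\tfrac12,\qquad \E[AU_1U_2]=0,\qquad S_1=S_2=S:=\frac1{1-4s^2}.
\]
Also, $\E[AU_j]$ has the sign of $\alpha_{uj}$, because the logistic function is strictly increasing.

\subsection{Completeness Violation}

In Corollary \ref{cor:ZW}, let $\gamma_{au1}=0$ and $\alpha_{u1}\gamma_{u1}\ne0$. By \eqref{eq:ratio}, $\delta/\delta_{unadj}=S/(r+S)$. For negative $r$, the proximal estimator is therefore the less biased one exactly when $r<-2S$. The threshold in \cite[Theorem 4(ii)]{C22} reduces here to $-S$ and needs amending: at $r=-3S/2$ we have $\delta=-2\delta_{unadj}$.

\subsection{Partial $U$-relevance}

In Corollary \ref{cor:AY}, let $\alpha_{u2}>0$ and $\gamma_{u2}>0$. Then
\[
\delta=4S\,\E[AU_2]\,\gamma_{u2}>0,
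\]
as one expects when an unadjusted confounder raises both treatment and outcome. The formula in \cite[Theorem 5]{C22} gives the negative of this value. The absolute biases agree here, so plots of absolute bias at $\alpha_0=0$ do not reveal the difference.

\section{Discussion}

The proof shows that the proximal bias is an ordinary omitted variable bias. After $b_w^TW$ is subtracted from $Y$, the confounder retains the coefficient $\eta=\gamma_u-\mu_ub_w$, and omitting it shifts the treatment coefficient by $c^T\eta/v$. The negative control exposures impose the $m$ constraints $B^T\eta=0$. These force $\eta=0$ when $m=p$, but not when $m<p$.

Only second moments enter the argument, so a sensitivity analysis based on \eqref{eq:main} need not assume normal confounders or a logistic propensity score. The argument does use the linearity of \eqref{eq:lsem} and of the bridge function, and we make no claim beyond that setting.

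\begin{thebibliography}{99}

\bibitem{CH}
{\sc C.~Cinelli and C.~Hazlett}, {\em Making sense of sensitivity: extending omitted variable bias}, Journal of the Royal Statistical Society, Series B, 82 (2020), pp.~39--67.

\bibitem{C22}
{\sc R.~Cobzaru, R.~Welsch, S.~Finkelstein, K.~Ng, and Z.~Shahn}, {\em Bias formulas for violations of proximal identification assumptions}, arXiv:2208.00105 (August 2022).

\bibitem{C24}
{\sc R.~Cobzaru, R.~Welsch, S.~Finkelstein, K.~Ng, and Z.~Shahn}, {\em Bias formulas for violations of proximal identification assumptions in a linear structural equation model}, Journal of Causal Inference (2024), doi:10.1515/jci-2023-0039.

\bibitem{FW}
{\sc R.~Frisch and F.~V. Waugh}, {\em Partial time regressions as compared with individual trends}, Econometrica, 1 (1933), pp.~387--401.

\bibitem{HM}
{\sc M.~Huang and C.~McCartan}, {\em Relative bias under imperfect identification in observational causal inference}, arXiv:2507.23743 (2025, revised 2026).

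\bibitem{LAS}
{\sc K.~Liu, R.~Altman, and V.~Syrgkanis}, {\em Detecting clinician implicit biases in diagnoses using proximal causal inference}, arXiv:2501.16399 (2025).

\bibitem{Lovell}
{\sc M.~C. Lovell}, {\em Seasonal adjustment of economic time series and multiple regression analysis}, Journal of the American Statistical Association, 58 (1963), pp.~993--1010.

\bibitem{MGT}
{\sc W.~Miao, Z.~Geng, and E.~J. Tchetgen~Tchetgen}, {\em Identifying causal effects with proxy variables of an unmeasured confounder}, Biometrika, 105 (2018), pp.~987--993.

\bibitem{MST}
{\sc W.~Miao, X.~Shi, and E.~J. Tchetgen~Tchetgen}, {\em A confounding bridge approach for double negative control inference on causal effects}, arXiv:1808.04945 (2020).

\bibitem{TYC}
{\sc E.~J. Tchetgen~Tchetgen, A.~Ying, Y.~Cui, X.~Shi, and W.~Miao}, {\em An introduction to proximal causal learning}, arXiv:2009.10982 (2020).

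\bibitem{Yule}
{\sc G.~U. Yule}, {\em On the theory of correlation for any number of variables, treated by a new system of notation}, Proceedings of the Royal Society of London, Series A, 79 (1907), pp.~182--193.

\end{thebibliography}

\newpage
\appendix
\noindent\textbf{\huge Appendices}

\section{Proof of the Main Theorem}\label{app:main}

Let $D=(1,A,X^T)^T$. We call two random vectors $F,G$ orthogonal if $\E[FG^T]=0$.

\paragraph{Regressing $U$ on $D$.}
The variables
\[
\tilde A=A-\E[A]-\E[AX]^T\Sigma_x^{-1}X,\qquad \tilde U=U-\rho\Sigma_x^{-1}X
\]
are orthogonal to $1$ and $X$. Therefore
\[
\E[\tilde A^2]=\E[\tilde AA]=v,\qquad
\E[\tilde U\tilde A]=\E[\tilde UA]=c,\qquad
\E[\tilde U\tilde U^T]=I_p-\rho\Sigma_x^{-1}\rho^T .
\]
By positivity, $A$ is not a function of $X$, so $v>0$ and $\E[DD^T]$ is invertible. The residual $V=\tilde U-(c/v)\tilde A$ is orthogonal to $1$, $X$ and $\tilde A$, hence to $D$, and
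\begin{equation}\label{eq:regression}
U=(c/v)A+V+(\text{affine function of }X),\qquad \E[VV^T]\,\theta_u=B.
\end{equation}

\paragraph{Reading off the bias.}
For any $b$, put $\eta=\gamma_u-\mu_ub_w$. Substituting \eqref{eq:regression} into \eqref{eq:lsem} gives
\begin{align*}
Y-h&=\ell^TD+\eta^TV+(\epsilon_3-b_w^T\epsilon_2),\\
Z&=(\text{linear function of }D)+\theta_u^TV+\epsilon_1 .
\end{align*}
Here $\ell$ is a function of $b_w$ minus $(b_0,b_a,b_x^T)^T$, and its entry for $A$ is $\gamma_a+c^T\eta/v-b_a$. By \eqref{eq:errors}, the errors are orthogonal to $D$ and $V$, and $\epsilon_1$ is orthogonal to $\epsilon_2$ and $\epsilon_3$.

Thus $\E[D(Y-h)]=\E[DD^T]\ell$, which vanishes exactly when $\ell=0$. For each $b_w$, this determines $(b_0,b_a,b_x)$ uniquely and gives
\[
\delta=b_a-\gamma_a=c^T\eta/v .
\]
With $\ell=0$, the remaining moments are
\[
\E[Z(Y-h)]=\theta_u^T\,\E[VV^T]\,\eta=B^T\eta=B^T\gamma_u-B^T\mu_ub_w .
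\]
They vanish exactly when $b_w=(B^T\mu_u)^{-1}B^T\gamma_u$. Inserting this value into $\delta=c^T(\gamma_u-\mu_ub_w)/v$ gives \eqref{eq:main}. \qed

\section{Bias Computations for Two-Dimensional $U$}\label{app:two}

\subsection{Proof of Theorem \ref{thm:arms}}

The moment equations split into $\E[(1,Z)^T(Y-h)\mid A=a]=0$ for $a=0,1$, and $h(W,a)=k_0+k_1W$ has its own two free coefficients in each arm. Fix $a$, and put $\eta=\gamma_u+a\gamma_{au}-k_1\mu_u$ and $\delta_a=\E[h(W,a)-Y(a)]$. Since $\E[U]=0$,
\[
Y(a)-h(W,a)=-\delta_a+\eta^TU+(\epsilon_3-k_1\epsilon_2).
\]
On the event $A=a$, this is $Y-h$. The first equation says $\delta_a=\bar u_a^T\eta$, which determines $k_0$ for each $k_1$. The second then says
\[
0=\Cov(Z,Y-h\mid A=a)=\theta_u^TC_a\eta,
\]
which determines $k_1$ and gives $\eta=\eta_a$. Finally, $\delta=\delta_1-\delta_0$. \qed

\subsection{Proof of Corollary \ref{cor:ZW}}

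By independence, $\bar u_1=(s/\pi,0)^T$ and $C_1=\operatorname{diag}(1/S_2,1)$. Thus
\[
\theta_u^TC_1\mu_u=\theta_{u2}\mu_{u2}(r+S_2)/S_2\ne0,
\]
and the first entry of $\eta_1$ is $\{1-r/(r+S_2)\}(\gamma_{u1}+\gamma_{au1})$. In the other arm, $\bar u_0=(-s/(1-\pi),0)^T$, and the same calculation shows that the first entry of $\eta_0$ is $\{1-r/(r+S_1)\}\gamma_{u1}$. Now apply \eqref{eq:arms}. \qed

\subsection{Proof of Corollary \ref{cor:AY}}

We have $\theta_u^TC_a\mu_u=\theta_{u1}\mu_{u1}\Var(U_1\mid A=a)\neq0$. The second entry of $\eta_a$ is $\gamma_{u2}$, so $\theta_u^TC_a\eta_a=0$ gives
\[
\eta_a=\gamma_{u2}\,(-\lambda_a,1)^T,\qquad
\lambda_a=\frac{\Cov(U_1,U_2\mid A=a)}{\Var(U_1\mid A=a)} .
\]
Hence $\bar u_a^T\eta_a$ is $\gamma_{u2}$ times the intercept in the regression of $U_2$ on $U_1$ within arm $a$. Write $s_2=\E[AU_2]$ and $w=\E[AU_1U_2]$. Replacing $A$ by $1-A$ changes $(\pi,t,s,s_2,w)$ to $(1-\pi,1-t,-s,-s_2,-w)$, so the intercepts for $a=1$ and $a=0$ are
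\[
\frac{ts_2-sw}{\Delta_1}\qquad\text{and}\qquad-\frac{(1-t)s_2+sw}{\Delta_0}.
\]
Subtracting, and using $t\Delta_0+(1-t)\Delta_1=t(1-t)-s^2$ and $\Delta_1-\Delta_0=\pi+t-1$, gives \eqref{eq:AY}. \qed

\section{Proof of the Completeness Violation}\label{app:complete}

Fix $(a,x)$ and work conditionally on $A=a$, $X=x$. Then $U$ has a positive density on $\R^2$ and is independent of $\epsilon_1$. Let $T=\theta_u^TU$, let $H$ be the indicator of $\{\theta_{u2}U_1>\theta_{u1}U_2\}$, and set
\[
g(U)=H-\E[H\mid T].
\]
Every level line of $T$ crosses the boundary of this half-plane, so $0<\E[H\mid T]<1$. Thus $g(U)$ is bounded and almost surely nonzero. On the other hand, $\E[g(U)\mid T,\epsilon_1]=\E[g(U)\mid T]=0$, and $Z$ is a function of $(T,\epsilon_1)$. Therefore $\E[g(U)\mid Z]=0$, which proves Theorem \ref{thm:complete}. \qed

\end{document}
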